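\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\ind}{\boldsymbol{1}}
\newcommand{\ints}{\mathbb{Z}}
\newcommand{\dyad}{\mathbb{D}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\bsx}{\boldsymbol{x}}
\newcommand{\bsy}{\boldsymbol{y}}
\newcommand{\bsz}{\boldsymbol{z}}
\newcommand{\bsp}{\boldsymbol{p}}
\newcommand{\bsnu}{\boldsymbol{\nu}}
\newcommand{\bsxi}{\boldsymbol{\xi}}
\newcommand{\bszero}{\boldsymbol{0}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\title{\bf Quasi-Monte Carlo with many categorical variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many function values it takes to integrate all interactions
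of order at most $t$ among $K$ independent categorical variables.
Rao's bound says that order $K^{\lfloor t/2\rfloor}$ are needed.
BCH codes attain this for fair coins, but with many levels the known
general constructions have exponents above $t-2$. We show that once
real weights are allowed, Rao's exponent is the correct one for every
$t$, every number of levels and every common distribution on those levels.
For equally likely levels we find the minimal sample size to within a
factor that depends only on $t$. Our main result is that this can be
done stably. For probabilities with a fixed denominator, there is an
unbiased rule with $K^{\lfloor t/2\rfloor+o(1)}$ points whose absolute
weights sum to $K^{o(1)}$. For every integrand, its variance is at most
$K^{-\lfloor t/2\rfloor}$ times the variance due to interactions of
order above $t$. The variables share at most $t+1$ quasi-Monte Carlo
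components, however large $K$ is.
\end{abstract}

\section{Introduction}

Many simulations have a large number of inputs that each take a few
values, such as the states of the parts of a system. We want
$\mu=\e(g(X_1,\dots,X_K))$ for independent categorical variables $X_k$
with $L_k$ levels. \citet{hop} develop randomized quasi-Monte Carlo
(RQMC) for one such variable, selecting its level with one component of
the RQMC points. They end by posing a choice for $K$ variables. One can
spend a component on each variable, or spend a single component on all
$\prod_kL_k$ combinations of levels.

Behind that choice is a question about sample size. RQMC beats Monte
Carlo (MC) in high dimensions by balancing the low order interactions
of the integrand. How many points does it take to balance all
interactions of order at most $t$? Enumerating the combinations takes
exponentially many. Balancing $K$ separate components with equal weights
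calls for an orthogonal array of strength $t$. With $h=\lfloor t/2\rfloor$,
such an array needs order $K^h$ points \citep{rao}, and for variables with
many levels the known general constructions use nearly the square of that.

We close this gap with a third option, in which the variables share
$2h+1$ components. We vary the pattern of sharing and combine the results
with weights of both signs. Theorem~\ref{thm:exact} gives exact formulas
with $O(K^h)$ points in this way, but their weights are large.
Theorem~\ref{thm:main}, the main result, gives an unbiased estimate from
$O(K^{h+\epsilon})$ points with absolute weights summing to
$O(K^\epsilon)$. Interactions of order at most $2h+1$ add nothing to its
variance. All the others are estimated as well as by MC with the same
number of points, to within a factor $O(K^\epsilon)$. Apart from
$\epsilon$ and the signs of the weights, these are the properties that
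randomized BCH arrays have for fair coins. They now hold for any number
of levels and any strength.

Section~\ref{sec:background} sets out notation and a lower bound.
Section~\ref{sec:exact} has the exact formulas and
Section~\ref{sec:stable} has the stable randomized rule.
Section~\ref{sec:arbitrary} extends that rule to arbitrary real
probabilities. Section~\ref{sec:toy} works through a small case and
Section~\ref{sec:discussion} says what remains undone. Proofs are
collected in an appendix.

The closest earlier work is on orthogonal arrays, whose randomizations
were used for integration by \citet{owen92}. Research Problem 2.33 of
\citet{hss} asks how far Rao's bound is from the truth when the strength
and the number of levels are fixed and $K$ grows. For a prime power
number $q$ of levels, BCH codes give the exponent
$t-1-\lfloor (t-1)/q\rfloor$, which equals $h$ when $q=2$
\citep{abi,kuperberg}. The codes of \citet{yd} give $t-2+1/(t-1)$ in large
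characteristic, and better exponents are known for some small $q$ or $t$.
Linear arrays cannot reach $h$ in general, because for $q=t=3$ the cap
set theorem of \citet{eg} forces an exponent above $1.08$. For arbitrary
$q$, \citet{klp} and \citet{hs} obtain $(cqK/t)^{ct}$ points for a
constant $c$. \citet{kuperberg} proposes weighted arrays. Our results
answer the question of Hedayat, Sloane and Stufken for arrays with real
weights.

Real weights are usual for sparse grids. \citet{nr} use them to
integrate polynomials of total degree $t$ with $O(K^h)$ points. Most
coordinates of their points sit at the center of an interval, where one
evaluation integrates linear functions exactly. A categorical variable
has no such level. Anchoring at an ordinary level, as in the anchored
decomposition \citep{ksww}, takes order $K^t$ points. Signed
inclusion-exclusion also halves exponents in the work of \citet{bhkk} on
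disjoint sets and of \citet{lee} on elementary symmetric polynomials.
Both concern two-valued variables, and neither is about variance. The
ideas that we borrow for the proofs are credited where they are used.

\section{Background}\label{sec:background}

We write $[K]=\{1,\dots,K\}$. The indicator of an event $A$ is
$\ind\{A\}$ and the indicator vector of $Z\subseteq[K]$ is $\ind_Z$.
The letter $t$ always denotes a strength, and never the quality parameter
of a net.

\subsection{Variables and interactions}

Every level of every $X_k$ has probability at least $\alpha_{\min}>0$.
A function has \emph{order} at most $t$ if it is a sum of functions of at
most $t$ variables each. A formula $\sum_{i=1}^nw_ig(\bsx_i)$, with real
$w_i$ and vectors $\bsx_i$ of levels, has \emph{strength} $t$ if it equals
$\mu$ whenever $g$ has order at most $t$. With equal weights and equally
likely levels, that is the definition of an orthogonal array.

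The analysis of variance splits $\var(g)$ into parts $\sigma^2_u$ for
nonempty $u\subseteq[K]$. We put
$\sigma^2_{\le t}=\sum_{1\le|u|\le t}\sigma^2_u$ and
$\sigma^2_{>t}=\sum_{|u|>t}\sigma^2_u$.

\subsection{A lower bound}

The functions of order at most $h$ form a space of dimension
$$D_h=\sum_{|u|\le h}\,\prod_{k\in u}(L_k-1).$$
The standard rank argument for Rao's bound applies to real weights and
to random rules.

\begin{proposition}\label{prop:lower}
Let $\hat\mu(g)=\sum_{i=1}^nw_ig(\bsx_i)$ have random points and real
weights that do not depend on $g$, and be unbiased for all $g$ of order at
most $2h$. Then some such $g$ has $\e(g^2)\le\alpha_{\min}^{-h}$ and
$\var(\hat\mu(g))\ge1/n-1/D_h$. In particular, strength $2h$ requires
$n\ge D_h$.
\end{proposition}
\begin{proof}
This is in Appendix~\ref{app:lower}.
\end{proof}

So with fewer than $D_h/2$ points, no such rule gains more than a constant
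factor over MC on all functions of order $2h$.

\subsection{Shared components}\label{sec:shared}

We generate $X_k=\ell_k(x_k)$ from a uniformly distributed element $x_k$
of a group $G$. When all probabilities are multiples of $1/q$ we can take
$G=\ints_q$, the integers modulo $q$. In general we take $G=\dyad$, the
binary sequences under digitwise addition, identified with $[0,1)$ up to a
null set. The integrand $f(\bsx)=g(\ell_1(x_1),\dots,\ell_K(x_K))$ has
the same $\mu$ and $\sigma_u^2$ as $g$.

A \emph{rule} with $d$ components is a functional
\begin{equation}\label{eq:rule}
\hat\mu=\sum_{i=1}^nw_i\int_{G^d}
f\Bigl(\bsy_i+\sum_{l=1}^dz_l\ind_{Z_{il}}\Bigr)\rd\bsz ,
\end{equation}
where $w_i$ is real, $\bsy_i\in G^K$, $Z_{il}\subseteq[K]$ and $\rd\bsz$ is
the uniform distribution. In term $i$, the variables in $Z_{il}$ share
component $l$. The \emph{size} of the rule is $n$ and its \emph{norm} is
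$\sum_i|w_i|$. For $G=\ints_q$ it is an ordinary formula with $q^dn$
points and the same norm.

The characters of $G^K$ are $\chi_{\bsnu}(\bsx)=\prod_k\chi_{\nu_k}(x_k)$,
with each $\nu_k$ in the dual group of $G$, written additively. They are
complex exponentials for $\ints_q$ and Walsh functions for $\dyad$. The
support of $\bsnu$ is $\{k\mid\nu_k\ne0\}$ and its cardinality is
$|\bsnu|$. The sum of $|\hat f(\bsnu)|^2$ over the $\bsnu$ with support
$u$ is $\sigma^2_u$. Put $\nu(Z)=\sum_{k\in Z}\nu_k$. The value
of~\eqref{eq:rule} at $f=\chi_{\bsnu}$ is the \emph{multiplier}
\begin{equation}\label{eq:mult}
m(\bsnu)=\sum_{i=1}^nw_i\,\chi_{\bsnu}(\bsy_i)
\prod_{l=1}^d\ind\{\nu(Z_{il})=0\}.
\end{equation}
We specify rules through expressions of this form. When two of them are
added, their sizes and norms add, and the larger $d$ suffices because
$Z_{il}$ may be empty. When they are multiplied, their sizes and norms
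multiply and their numbers of components add.

To \emph{shift} a random rule is to add one independent uniform
$\bsxi\in G^K$ to all of the $\bsy_i$. Then
$\hat\mu=\sum_{\bsnu}\hat f(\bsnu)m(\bsnu)\chi_{\bsnu}(\bsxi)$. If
$m(\bszero)=1$, then orthogonality of the characters gives
\begin{equation}\label{eq:var}
\e(\hat\mu)=\mu\quad\text{and}\quad
\var(\hat\mu)=\sum_{\bsnu\ne\bszero}|\hat f(\bsnu)|^2\,\e(|m(\bsnu)|^2).
\end{equation}

\section{The fewest points for strength $t$}\label{sec:exact}

Suppose that the $X_k$ have a common distribution. Giving all of them one
shared draw integrates the main effects exactly. Now release the variables
from that shared draw one at a time, in the manner of Lindeberg's
replacement method. Releasing $X_k$ changes the mean of an interaction only
if it involves both $X_k$ and a later variable. The correction therefore has
order at most $t-2$ in the earlier variables. One factor of $K$ in the cost
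has lowered the order by two.

\begin{theorem}\label{thm:exact}
Let $K\ge t\ge2$, $L\ge2$ and $h=\lfloor t/2\rfloor$.
\begin{enumerate}
\item[(a)] If the $X_k$ have any common distribution on $L$ levels, then
there is a formula of strength $t$ with at most
$\sum_{p=0}^h\binom KpL^{2p+1}$ points.
\item[(b)] If the $X_k$ have possibly different distributions on at most
$L$ levels, with all probabilities multiples of $1/q$, then the same bound
holds with $L$ replaced by $1+L\log q$.
\item[(c)] If the $X_k$ are uniform on $L$ levels, then the least number
$n_*$ of points in a formula of strength $t$ satisfies
$$c_tL^t\max(1,K/L)^h\le n_*\le C_tL^t\max(1,K/L)^h,$$
where $c_t>0$ and $C_t<\infty$ depend only on $t$.
\end{enumerate}
\end{theorem}
\begin{proof}
This is in Appendix~\ref{app:exact}.
\end{proof}

By part (b), specifying unequal probabilities to $O(\log K)$ digits costs
only logarithmic factors. Some limit on precision is to be expected.
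\citet{km} give probabilities for $K$ binary variables such that every
$t$-wise independent distribution has order $K^t$ support points.

\section{A stable randomized rule}\label{sec:stable}

The formulas of Theorem~\ref{thm:exact} add up about $K^h$ differences.
They can magnify noise and high order interactions, as sparse grids do.
The next theorem removes that weakness.

\begin{theorem}\label{thm:main}
For every integer $h\ge1$ and every $\epsilon>0$ there is a constant
$C=C(h,\epsilon)$ such that the following holds for all $K\ge2$ and for
$G=\ints_q$ or $G=\dyad$. There is a random rule~\eqref{eq:rule} with
$2h+1$ components and nonrandom weights summing to one, with
$$
n\le CK^{h+\epsilon},\qquad \sum_{i=1}^n|w_i|\le CK^\epsilon
\qquad\text{and}\qquad\sum_{i=1}^nw_i^2\le K^{-h}.
$$
Each $\bsy_i$ is uniform on $G^K$ and independent of the sets $Z_{il}$.
For every $f\in L^2(G^K)$,
\begin{equation}\label{eq:main}
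\e(\hat\mu)=\mu\quad\text{and}\quad
\var(\hat\mu)\le K^{-h}\sigma^2_{>2h+1}.
\end{equation}
For $G=\ints_q$, every realization is a formula of strength $2h+1$ with at
most $Cq^{2h+1}K^{h+\epsilon}$ points.
\end{theorem}
\begin{proof}
This is in Appendix~\ref{app:main}. It uses the two propositions below.
\end{proof}

Little in this statement can be improved. The exponent $h$ in the size is
forced by Proposition~\ref{prop:lower}. Strength $2h+1$ on $\ints_q^K$
needs at least $q^{2h+1}$ points when $K\ge2h+1$, so a rule whose size is
bounded in $q$ cannot have fewer components. By Parseval's identity, a
formula on $\ints_q^K$ with $N$ points and $m(\bszero)=1$ has an average
$|m(\bsnu)|^2$ of at least $1/N$. So the variance bound is within a factor
$O(K^\epsilon)$ of the best possible at this sample size.

\subsection{Cancellations on a tree}\label{sec:tree}

By~\eqref{eq:var} we need a multiplier that is $1$ at $\bszero$, is $0$
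for $1\le|\bsnu|\le2h+1$ and is small elsewhere. Choose $r$ with
$2K\le2^r<4K$. Place the variables at distinct leaves of a binary tree of
depth $r$, uniformly at random. We identify a vertex $v$ with the set of
variables below it and call its children $v0$ and $v1$. For a given
$\bsnu$, let $W_j$ be the number of vertices $v$ at depth $j$ with
$\nu(v)\ne0$. For $0\le j<r$, let
\begin{equation}\label{eq:ej}
e_j=\sum_{v\text{ at depth }j}
\Bigl(\ind\{\nu(v)=0\}-\ind\{\nu(v0)=0\}\ind\{\nu(v1)=0\}\Bigr).
\end{equation}
This multiplier counts the vertices at which two nonzero sums cancel.

For $1\le j\le r$ and $0\le\gamma\le h$, let $R_{j,\gamma}$ be the average
of $\chi_{\bsnu}(\bsy)$ over $2^\gamma$ random vectors $\bsy$. Each
$\bsy$ gives one uniform element of $G$ to each vertex at depth $j$, and
the variables below that vertex all take this value. All of these elements
are independent. Define $M_{0,\gamma}=\ind\{\nu([K])=0\}$ and
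\begin{equation}\label{eq:rec}
M_{j+1,\gamma}=R_{j+1,\gamma}\sum_{p=0}^{\gamma}(-1)^p
\binom{e_j}{p}M_{j,\gamma-p}.
\end{equation}
The sum is an inclusion-exclusion over cancellations. The factors
$R_{j,\gamma}$ spend more samples on the corrections that are cheaper, as
multilevel MC does \citep{giles}.

\begin{proposition}\label{prop:tree}
The multiplier $M=M_{r,h}$ equals $\ind\{\bsnu=\bszero\}$ when
$|\bsnu|\le2h+1$. For all other $\bsnu$,
$$\e(|M(\bsnu)|^2)\le(r+1)^{3h}|\bsnu|^{4h}K^{-h}.$$
\end{proposition}
\begin{proof}
This is in Appendix~\ref{app:tree}.
\end{proof}

\subsection{Making the weights small}

The norm of $M$ is large because~\eqref{eq:ej} visits the vertices one at a
time, each with weight one. We replace single vertices by sets of vertices.
The next proposition shows that this removes nearly all of the weight while
hardly increasing the number of terms. Its proof uses the lattice points on
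a sphere from \citet{behrend}.

\begin{proposition}\label{prop:single}
For every integer $T\ge1$ and every $\eta>0$ there is a constant $C$ with
this property. Every nonempty finite set $A$ has subsets $Z_1,\dots,Z_n$
and real coefficients $c_1,\dots,c_n$, with $n\le C|A|^{1+\eta}$ and
$\sum_i|c_i|\le C|A|^\eta$, such that
\begin{equation}\label{eq:single}
\sum_{i=1}^nc_i\ind\{B\subseteq Z_i\}=\ind\{|B|=1\}
\quad\text{for all $B\subseteq A$ with $1\le|B|\le T$.}
\end{equation}
\end{proposition}
\begin{proof}
This is in Appendix~\ref{app:single}.
\end{proof}

Once the norm is small, we can also remove the growth in $|\bsnu|$ from
Proposition~\ref{prop:tree}. Each term is replaced by a few random terms
that agree with it on functions of order $2h+1$. On average they damp the
interactions of order $\kappa$ exponentially in $\kappa$.

\section{Arbitrary probabilities}\label{sec:arbitrary}

Now let the probabilities be any real numbers, possibly different for each
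variable. Take $G=\dyad$ and let each level occupy an interval of $[0,1)$,
as \citet{hop} do. The integrals in~\eqref{eq:rule} have dimension $2h+1$
whatever $K$ is, and we estimate them with a randomized digital net.

\begin{theorem}\label{thm:real}
Let $h\ge1$, $t=2h+1$, $\epsilon>0$ and $K\ge2$, and let $N$ be a power of
two. There is an unbiased estimate $\tilde\mu$ that uses at most
$CK^{h+\epsilon}N$ values of $g$, has absolute weights summing to at most
$CK^\epsilon$, and satisfies
$$
\var(\tilde\mu)\le K^{-h}\Bigl(3\sigma^2_{>t}
+C'\,\frac{\log(2N)^{2t}}{N^2}\,\sigma^2_{\le t}\Bigr)
$$
for every $g$. Here $C=C(h,\epsilon)$ and $C'=C'(h,\alpha_{\min})$.
\end{theorem}
\begin{proof}
This is in Appendix~\ref{app:real}.
\end{proof}

With a budget of $n\ge CK^{h+\epsilon}$ evaluations, an integrand of order
at most $t$ then has variance $O(K^{h+2\epsilon}n^{-2})\var(g)$, up to
powers of $\log n$. The RQMC rate $n^{-2}$ therefore sets in near $n=K^h$.
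By Proposition~\ref{prop:lower} it cannot set in sooner.

\section{A toy example}\label{sec:toy}

Let $U$, $V$ and $W$ be independent draws from the common distribution,
and write $U^{(j)}$ for $j$ repeats of $U$. For $t=3$ the formula of
Theorem~\ref{thm:exact}(a) is
$$
\e\, g(U^{(K)})+\sum_{k=1}^K
\e\Bigl(g(U^{(k-1)},V,W^{(K-k)})-g(U^{(k-1)},W^{(K-k+1)})\Bigr).
$$
Let $g$ indicate that variables $a<b<c$ all take a level of probability
$\alpha$. The first expectation is $\alpha$. The term $k=a$ is
$\alpha^2-\alpha$, the term $k=b$ is $\alpha^3-\alpha^2$ and the other
terms are zero. The total is $\alpha^3$, as it should be.

The flood model in \citet{hop} has four scenarios, with probabilities
$0.95$, $0.02$, $0.02$ and $0.01$. With $K=1000$ independent variables of
that kind, the formula above has at most $64{,}004$ points. The functions
that it integrates exactly form a space of dimension
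$D_3\doteq4.5\times10^9$, which is the number of points that the anchored
decomposition uses.

\section{Discussion}\label{sec:discussion}

With real weights, the number of levels has no effect on the exponent of
$K$ in the cost of balancing interactions. Nor do unbiasedness, stability
and near MC accuracy on the remaining interactions.

We have not removed the negative weights. So we do not construct orthogonal
arrays in the classical sense, and the problem of \citet{hss} in its
original form is not settled here. Theorem~\ref{thm:main} does constrain
its solution. A proof that some classical arrays need an exponent above
$\lfloor t/2\rfloor$ must use a property that fails for signed weights of
total mass $K^{o(1)}$. Arguments from rank alone cannot suffice.

Theorem~\ref{thm:exact}(a) has small explicit constants. The constructions
behind Theorems~\ref{thm:main} and~\ref{thm:real} are explicit too, but
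their constants are very large and we make no claim about their accuracy at
moderate $K$. Most of that loss is in Proposition~\ref{prop:single}. The
rule of Proposition~\ref{prop:tree} does without it and has size
$O(K^h\log(K)^h)$. It may be the better starting point for integrands whose
high order interactions are small.

\appendix

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:lower}: the rank bound}
\label{app:lower}

\begin{proof}
Write $D=D_h$. The functions of order at most $h$ have an orthonormal basis
$\psi_1,\dots,\psi_D$ in which each member is a product of at most $h$ unit
norm functions of distinct variables. Then
$|\psi_a|\le\alpha_{\min}^{-h/2}$. So $g=\psi_a\psi_b$ has order at most
$2h$ and $\e(g^2)\le\alpha_{\min}^{-h}$.

The symmetric matrix with entries $H_{ab}=\hat\mu(\psi_a\psi_b)$ has rank at
most $n$, so $\sum_{a,b}H_{ab}^2\ge\mathrm{tr}(H)^2/n$. Its expectation is
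the identity. By Jensen's inequality,
$\sum_{a,b}\var(H_{ab})\ge D^2/n-D$. One of these $D^2$ variances is
therefore at least $1/n-1/D$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}: exact formulas}
\label{app:exact}

\begin{proof}
Suppose first that the distribution is common. The \emph{tied mean} for a
partition of the variables gives one draw to all the variables of each
class, independently between classes.

Split the variables into blocks $B_1,\dots,B_J$ of size at most $b$. Let the
operator $E_j$ average over independent draws for the variables in $B_j$.
Let $T_j$ average over one draw shared by all of $B_j\cup\dots\cup B_J$,
with $T_{J+1}$ the identity. Put $\Delta_j=E_jT_{j+1}-T_j$. By telescoping,
\begin{equation}\label{eq:tele}
\mu=T_1g+\sum_{j=1}^JE_1\cdots E_{j-1}\Delta_jg .
\end{equation}
Both $E_jT_{j+1}$ and $T_j$ give each single variable of
$B_j\cup\dots\cup B_J$ its correct distribution. So $\Delta_j$ annihilates
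every function that involves at most one of those variables. If $g$ has
order at most $1$, it follows that $\mu=T_1g$. If $g$ has order at most
$t$, where $t\ge2$, it follows that $\Delta_jg$ has order at most $t-2$ as
a function of the variables in $B_1\cup\dots\cup B_{j-1}$.

Apply~\eqref{eq:tele} to each $\Delta_jg$, with $j-1$ blocks, and continue
for $h$ rounds in all. This writes $\mu$ as a sum indexed by the sequences
$J\ge j_1>\dots>j_p\ge1$ with $0\le p\le h$. Each summand is a signed sum
of $2^p$ tied means of $g$. Their partitions all coarsen one partition with
at most $p(b+1)+1$ classes, because each $\Delta$ contributes at most $b+1$
classes and the remaining variables form one more.

(a) Take $b=1$. There are $\binom Kp$ sequences of length $p$, and each uses
at most $L^{2p+1}$ points.

(b) We use a greedy splitting like those in minimum entropy coupling
\citep{li}. Put $q_0=q$, $a_i=\lceil q_{i-1}/L\rceil$ and
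$q_i=q_{i-1}-a_i$. Since $q_i\le q(1-1/L)^i$, we reach $q_i=0$ within
$1+L\log q$ steps. Let $Y$ take the value $i$ with probability $a_i/q$.
For a given $k$, give each level a capacity of $q$ times its probability.
Assign $i=1,2,\dots$ in turn to a level with the largest unused capacity,
and use up $a_i$ of it. This is possible because the unused capacities are
at most $L$ integers with sum $q_{i-1}$. So each $X_k$ is distributed as a
function of $Y$. Apply (a) to $K$ independent copies of $Y$.

(c) For the lower bound, every combination of levels of the first $t$
variables must occur, so $n_*\ge L^t$. If $t=2h$, then
Proposition~\ref{prop:lower} gives $n_*\ge\binom Kh(L-1)^h$. If $t=2h+1$,
then the points having a given level of $X_K$ form, after rescaling the
weights, a formula of strength $2h$ for the other variables. So
$n_*\ge L\binom{K-1}h(L-1)^h$. In both cases $n_*\ge c_tL^t(K/L)^h$.

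For $L<2(h+1)$ the upper bound follows from (a). Otherwise take
$b=\lfloor L/(2h+2)\rfloor$. Then there are at most $C_t\max(1,K/L)^h$ tied
means. Each is the mean of a function of order at most $t$ of at most $L$
uniform variables. It is enough to compute such a mean from $C_tL^t$ points.

By Bertrand's postulate there are $t+1$ distinct primes in $(L,2^{t+1}L]$.
For such a prime $P$, the values of a random polynomial of degree below $t$
over $\ints_P$ at $L$ distinct arguments are uniform and $t$-wise
independent. There are $P^t$ such polynomials. Number the levels
$0,\dots,L-1$ and replace every value above $L-1$ by $0$. Each variable now
has the distribution $\theta\cdot\text{uniform}+(1-\theta)\delta_0$ with
$\theta=L/P$. Under independent sampling from that distribution, the mean of
a function of order at most $t$ is a polynomial of degree at most $t$ in
$\theta$. We have its values at $t+1$ distinct $\theta$, and Lagrange's
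formula gives its value at $\theta=1$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:tree}: the tree multiplier}
\label{app:tree}

\begin{proof}
A vertex with a nonzero sum has at least one child with a nonzero sum. A
vertex counted by $e_j$ has a zero sum and two such children. Therefore
\begin{equation}\label{eq:drop}
W_{j+1}\ge W_j+2e_j\quad\text{and}\quad
\ind\{W_{j+1}=0\}=\ind\{W_j=0\}\ind\{e_j=0\}.
\end{equation}
Given the placement, $R_{j,\gamma}=1$ if $W_j=0$. Otherwise it is an average
of $2^\gamma$ independent variables with mean $0$ and modulus $1$, so its
mean square is $2^{-\gamma}$.

We claim that $M_{j,\gamma}=\ind\{W_j=0\}$ whenever $W_j\le2\gamma+1$. This
holds for $j=0$. Suppose that it holds for $j$ and that
$W_{j+1}\le2\gamma+1$. By~\eqref{eq:drop}, $e_j\le\gamma$, and
$W_j\le2(\gamma-p)+1$ for every $p\le e_j$. The terms of~\eqref{eq:rec} with
$p>e_j$ vanish. So the sum there equals
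$$\ind\{W_j=0\}\sum_{p=0}^{e_j}(-1)^p\binom{e_j}p=\ind\{W_{j+1}=0\},$$
and multiplying by $R_{j+1,\gamma}$ does not change it. This proves the
claim. Since $W_r=|\bsnu|$, it also proves the first assertion.

Unrolling~\eqref{eq:rec} gives
\begin{equation}\label{eq:unroll}
M=\ind\{\nu([K])=0\}\sum_{\bsp}\prod_{j=0}^{r-1}(-1)^{p_j}\binom{e_j}{p_j}
\prod_{j=1}^rR_{j,\gamma_j},\qquad\gamma_j=h-\sum_{i\ge j}p_i .
\end{equation}
The sum is over nonnegative integers $p_0,\dots,p_{r-1}$ with total at most
$h$. It has at most $(r+1)^h$ terms.

Now let $\kappa=|\bsnu|\ge2h+2$. Call a vertex \emph{occupied} if it meets
the support of $\bsnu$. Let $\delta_j$ be $\kappa$ minus the number of
occupied vertices at depth $j$. Then $\delta_r=0$. Both children of a
vertex counted by $e_i$ are occupied, so $\delta_j\ge\sum_{i\ge j}e_i$.
A nonzero term of~\eqref{eq:unroll} has every $p_i\le e_i$, and hence
$\gamma_j\ge h-\min(h,\delta_j)$. If $W_j=0$, then every occupied vertex at
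depth $j$ holds at least two elements of the support, so
$\delta_j\ge\kappa/2>h$. Whether or not $W_j=0$, the mean square of
$R_{j,\gamma_j}$ in such a term is thus at most $2^{\min(h,\delta_j)-h}$,
given the placement. These factors are conditionally independent, and the
product of the binomial coefficients is at most $\kappa^h$. Therefore
\begin{equation}\label{eq:second}
\e(|M|^2)\le(r+1)^{2h}\kappa^{2h}2^{-hr}\,
\e\bigl(2^{\sum_{j=1}^r\min(h,\delta_j)}\bigr).
\end{equation}

Reveal the leaves of the $\kappa$ support elements one at a time. Let
$\lambda_a<r$ be the greatest depth at which the $a$'th element shares a
vertex with an earlier one, with $\lambda_1=0$. For $j\ge1$, $\delta_j$ is
the number of $a$ with $\lambda_a\ge j$. So the last exponent
in~\eqref{eq:second} is the sum of the $h$ largest $\lambda_a$. At least
$2^{r-1}$ leaves are free at each step. Given the earlier leaves, the
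probability that $\lambda_a\ge j$ is then at most $2\kappa2^{-j}$, and the
expectation of $2^{\lambda_a}$ is at most $2\kappa r$. Summing over all
choices of $h$ indices $a$ bounds the expectation in~\eqref{eq:second} by
$\kappa^h(2\kappa r)^h$. The result follows because $2^r\ge2K$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:single}: detecting singletons}
\label{app:single}

\begin{proof}
Fix an integer $b\ge3$, to be chosen at the end. Let $H$ be the least
positive integer with $(H^{b-2}/b)^b\ge|A|$ and put $N=TH$. Then
\begin{equation}\label{eq:Nsize}
N\le C(b,T)\,|A|^{1/(b(b-2))}.
\end{equation}
The vectors in $\{0,\dots,H-1\}^b$ have at most $bH^2$ distinct lengths.
So some set $\Sigma$ of at least $H^{b-2}/b$ of them lies on one sphere.
For $s_1,\dots,s_m\in\Sigma$ with $1\le m\le T$,
\begin{equation}\label{eq:behrend}
s_2+\dots+s_m\equiv(m-1)s_1\pmod N
\quad\Longleftrightarrow\quad s_1=\dots=s_m .
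\end{equation}
Indeed both sides of the congruence have coordinates in $[0,N)$, so it is an
equality, and the ball is strictly convex.

Embed $A$ in $\Sigma^b$ and call the entries $a_1,\dots,a_b\in\Sigma$ of
$a\in A$ its digits. Let $1\le|B|\le T$. Let $Q_i$ be $1$ if all elements of
$B$ have the same $i$'th digit and $0$ otherwise, so that
$\ind\{|B|=1\}=\prod_iQ_i$. For $J\subseteq[b]$, let $a_J$ be the
restriction of $a$ to the digits in $J$, let $B_J=\{a_J\mid a\in B\}$ and
put
$$S_i^J=\ind\{|B_{J\cup\{i\}}|>|B_J|\}.$$
List $B_J$ in lexicographic order as $y_1,\dots,y_m$. The $l$'th
\emph{class} is $\{a\in B\mid a_J=y_l\}$. Let $\beta_1=1-m$ and
$\beta_2=\dots=\beta_m=1$, let $\omega$ be a primitive $N$'th root of unity
and define
$$
F_i^J=\frac1{N^b}\sum_{x\in\ints_N^b}\,\prod_{l=1}^m\,\sum_{u\in\ints_N}
\omega^{\beta_lu}\,
\ind\{x\cdot a_i\equiv u\text{ for all $a\in B$ with $a_J=y_l$}\}.
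$$
If $S_i^J=0$, then digit $i$ has a single value $s_l$ on class $l$. In that
case $F_i^J=\ind\{\sum_l\beta_ls_l\equiv0\}$, which is $Q_i$
by~\eqref{eq:behrend}. If $S_i^J=1$, then $Q_i=0$. So for every $J$,
\begin{equation}\label{eq:anyJ}
Q_i=F_i^J(1-S_i^J).
\end{equation}

For $I\subseteq[b]$, write $I(i)=I\cap\{i+1,\dots,b\}$. Then
\begin{equation}\label{eq:adaptive}
\prod_{i=1}^bQ_i=\sum_{I\subseteq[b]}(-1)^{|I|}
\prod_{i\in I}S_i^{I(i)}\prod_{i=1}^bF_i^{I(i)} .
\end{equation}
To check this, sum first over whether $1\in I$. No $I(i)$ depends on that
choice, and~\eqref{eq:anyJ} turns the factors with $i=1$ into $Q_1$. Then sum
over whether $2\in I$, and so on. In a nonzero term
of~\eqref{eq:adaptive}, each element of $I$, taken in decreasing order,
increases the number of classes. Hence $|I|\le|B|-1<T$, and we may discard
all terms with $|I|\ge T$.

Multiply each remaining term by $\sum_Y\ind\{B_I=Y\}=1$. Here $Y$ runs over
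the nonempty subsets of $\Sigma^I$ with at most $T$ elements, of which there
are at most $N^{bT^2}$. The set $Y$ determines every $S_i^{I(i)}$ with
$i\in I$ and every list $B_{I(i)}$, so we may fix these at the values that
$Y$ gives. Now call a function of $B$ \emph{basic} if it has the form
$\ind\{B\subseteq Z\}$ for some $Z\subseteq A$. Products of basic functions
are basic. With its list fixed, each $F_i^{I(i)}$ is a combination of at
most $N^{b+T}$ basic functions, with absolute coefficients summing to at
most $N^T$. Also
$$\ind\{B_I=Y\}=\sum_{Y'\subseteq Y}(-1)^{|Y\setminus Y'|}
\ind\{B_I\subseteq Y'\}$$
is a signed sum of at most $2^T$ basic functions.

We have obtained~\eqref{eq:single} with
$$n\le2^{b+T}N^{b(T^2+T+b)}\quad\text{and}\quad
\sum_i|c_i|\le2^{b+T}N^{b(T^2+T)},$$
and taking real parts makes the $c_i$ real. By~\eqref{eq:Nsize}, the
resulting powers of $|A|$ are $1+(T^2+T+2)/(b-2)$ and $(T^2+T)/(b-2)$.
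It remains to choose $b\ge2+(T^2+T+2)/\eta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: the stable rule}
\label{app:main}

\begin{proof}
We may assume that $\epsilon\le1$. Put $\eta=\epsilon/(6h)$,
$T=\lceil7h/\eta\rceil$ and $j_0=\lceil\eta r\rceil$. Constants $C$ depend
only on $h$ and $\epsilon$ and may change from line to line.

\emph{Step 1: reducing the norm.}
Let $Z$ be a set of vertices at depth $j<r$, identified with their union.
Let $Z0$ and $Z1$ be the unions of their left and of their right children,
and put
$$\phi(Z)=\ind\{\nu(Z)=0\}-\ind\{\nu(Z0)=0\}\ind\{\nu(Z1)=0\}.$$
This is a multiplier of size $2$ and norm $2$ with two components, and
$e_j=\sum_v\phi(\{v\})$.

Let $j>j_0$ and let $A$ consist of the $2^{j-j_0}$ descendants at depth $j$
of one vertex at depth $j_0$. Take $Z_i$ and $c_i$ from
Proposition~\ref{prop:single}. Let $S$ be the set of occupied vertices in
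$A$. For $Z\subseteq A$, the value $\phi(Z)$ depends only on $Z\cap S$, and
$\phi(\emptyset)=0$. By M\"obius inversion,
$$\phi(Z)=\sum_{\emptyset\ne B\subseteq S}\theta_B\ind\{B\subseteq Z\}$$
for coefficients with $\theta_{\{v\}}=\phi(\{v\})$. If $|S|\le T$,
then~\eqref{eq:single} gives
$\sum_ic_i\phi(Z_i)=\sum_{v\in A}\phi(\{v\})$.

For $j>j_0$, let $\tilde e_j$ be the sum of $\sum_ic_i\phi(Z_i)$ over the
$2^{j_0}\le CK^\eta$ sets $A$. For $j\le j_0$, let $\tilde e_j=e_j$. Every
$\tilde e_j$ has two components, size at most $C2^jK^\eta$ and norm at most
$CK^{2\eta}$. Define $\tilde M$ by~\eqref{eq:unroll} with $\tilde e_j$ in
place of $e_j$, reading the binomial coefficients as polynomials. It has at
most $2h+1$ components. The factor $R_{j,\gamma}$ has size $2^\gamma$ and
norm $1$, and every $\bsp$ satisfies
$$\sum_{j=1}^r\gamma_j+\sum_{j=0}^{r-1}jp_j=hr .$$
So the size of $\tilde M$ is at most
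$C(r+1)^h2^{hr}K^{h\eta}\le CK^{h+3h\eta}$, and its norm $V$ satisfies
$V\le C(r+1)^hK^{2h\eta}\le CK^{3h\eta}$. Its weights are not random.

We have $\tilde M(\bsnu)=M(\bsnu)$ unless some vertex at depth $j_0$ holds
more than $T$ elements of the support of $\bsnu$. That cannot happen when
$|\bsnu|\le2h+1$. For $\kappa=|\bsnu|\ge2h+2$, it has probability at most
$$\binom{\kappa}{T+1}(2^{1-j_0})^T\le2^T\kappa^{T+1}K^{-7h}.$$
Also $|\tilde M|^2\le V^2\le CK^{6h}$. With Proposition~\ref{prop:tree},
this gives
\begin{equation}\label{eq:tildeM}
\e(|\tilde M(\bsnu)|^2)\le C(r+1)^{3h}\kappa^{T+1}K^{-h}.
\end{equation}

\emph{Step 2: damping the high orders.}
Split each term of $\tilde M$ into equal copies with absolute weight at most
$K^{-h}$. This adds at most $VK^h$ terms. We now have
$\tilde M=\sum_iw_i\tau_i$ with $|\tau_i(\bsnu)|\le1$ and
$\sum_iw_i^2\le VK^{-h}$.

Assign the variables independently and uniformly to $2h+2$ groups, and draw
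$\bsy$ uniformly from $G^K$. Let $\bsy^{(l)}$ equal $\bsy$ on group $l$ and
zero elsewhere. Put
$$\rho(\bsnu)=1-\prod_{l=1}^{2h+2}\bigl(1-\chi_{\bsnu}(\bsy^{(l)})\bigr).$$
This multiplier has no components and fewer than $4^{h+1}$ terms, each with
weight $\pm1$. If some group misses the support of $\bsnu$, then
$\rho(\bsnu)=1$. That always happens for $|\bsnu|\le2h+1$. If no group
misses it, then $\rho(\bsnu)$ has mean $0$ given the groups. Therefore
$$0\le\e(\rho(\bsnu))\le(2h+2)\exp(-\kappa/(2h+2)).$$

Let $m=\sum_iw_i\tau_i\rho_i$, where the $\rho_i$ are independent copies of
$\rho$ and are independent of all earlier choices. Then
$m(\bsnu)=\ind\{\bsnu=\bszero\}$ for $|\bsnu|\le2h+1$, in every realization.
For $\kappa\ge2h+2$, conditioning on the $\tau_i$ and
using~\eqref{eq:tildeM} gives
$$
\e(|m(\bsnu)|^2)\le\e(\rho(\bsnu))^2\,\e(|\tilde M(\bsnu)|^2)
+16^{h+1}\sum_iw_i^2\le C_1K^{3h\eta-h}.
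$$
The constant $C_1$ does not depend on $\kappa$, because
$\kappa^{T+1}\exp(-\kappa/(h+1))$ is bounded. After enlarging $C_1$, the
same bound holds for the sum of the squared weights of $m$.

\emph{Step 3: averaging.}
Shift $m$, and average $\lceil C_1K^{3h\eta}\rceil$ independent copies of the
shifted rule. The result has size at most $CK^{h+6h\eta}=CK^{h+\epsilon}$
and norm at most $CK^\epsilon$. Its weights sum to $m(\bszero)=1$ and their
squares sum to at most $K^{-h}$. The shifts make each $\bsy_i$ uniform and
independent of the sets, and~\eqref{eq:var} gives~\eqref{eq:main}. For
$G=\ints_q$, the characters with $|\bsnu|\le2h+1$ span the functions of order
at most $2h+1$, which gives the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:real}: arbitrary probabilities}
\label{app:real}

\begin{proof}
Take the rule $\hat\mu$ of Theorem~\ref{thm:main} for $G=\dyad$. It has $t$
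components. The \emph{length} of a Walsh index $\nu_k$ is the position of the
last binary digit on which $\chi_{\nu_k}$ depends, or $0$ if $\nu_k=0$. The
length of $\bsnu$ is the sum of the lengths of the $\nu_k$.

For an integer $\lambda\ge0$, let $\mathcal{B}$ be the set of nonzero vectors
$(\nu(Z_1),\dots,\nu(Z_t))$, where $|\bsnu|\le t$, the length of $\bsnu$ is
at most $\lambda$ and the sets $Z_l$ are arbitrary. Such a vector is
determined by a list of $t$ Walsh indices and a record of which sets contain
them. So $|\mathcal{B}|\le2^{t^2}(\lambda+1)^t2^\lambda$. Take the largest
$\lambda$ for which this bound is at most $N/2$. If there is none, take
$\lambda=0$, which makes $\mathcal{B}$ empty. In either case
$\lambda\le\log_2N$ and $2^{-\lambda}\le C_t\log(2N)^t/N$.

Let $\mathcal{P}$ list the $N$ subset sums of $\log_2N$ independent uniform
points of $\dyad^t$. The average of a nonconstant Walsh function over
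$\mathcal{P}$ is $1$ with probability $1/N$ and is $0$ otherwise. As
\citet{kknu} do for lattices, we condition on a good event, namely that this
average is $0$ for every index in $\mathcal{B}$. That event has probability
at least $1/2$. After conditioning, every other nonconstant Walsh function
averages to $1$ with probability at most $2/N$.

To get $\tilde\mu$, replace the $i$'th integral in~\eqref{eq:rule} by the
average over $\mathcal{P}$ translated by a uniform point of $\dyad^t$,
independently for each $i$. Given the rule and $\mathcal{P}$, the resulting
errors $\varepsilon_i$ are independent with mean zero. So $\tilde\mu$ is
unbiased and
\begin{equation}\label{eq:split}
\var(\tilde\mu)=\var(\hat\mu)+\sum_iw_i^2\,\e(\varepsilon_i^2).
\end{equation}
Because $\bsy_i$ is uniform and independent of the sets, different
frequencies make orthogonal contributions to $\varepsilon_i$. Frequency
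$\bsnu$ contributes only if $(\nu(Z_{i1}),\dots,\nu(Z_{it}))$ is nonzero and
its Walsh function averages to $1$ over $\mathcal{P}$. Hence
\begin{equation}\label{eq:erri}
\e(\varepsilon_i^2)\le\frac2N\bigl(\sigma^2_{>t}+\Theta\bigr),
\end{equation}
where $\Theta$ is the sum of $|\hat f(\bsnu)|^2$ over the $\bsnu$ with
$|\bsnu|\le t$ and length above $\lambda$.

Let $\psi$ be constant on each level interval of one variable. Its projection
onto the Walsh functions of length $l\ge1$ is the difference between its
averages over dyadic intervals of widths $2^{-l}$ and $2^{1-l}$. That
projection is unchanged if we set $\psi$ to zero on the intervals of width
$2^{1-l}$ that have no cut point in their interior. Fewer than
$1/\alpha_{\min}$ intervals remain, and
$\|\psi\|_\infty^2\le\|\psi\|_2^2/\alpha_{\min}$. So the projection has
squared norm at most $2^{1-l}\alpha_{\min}^{-2}\|\psi\|_2^2$.

Norms of Hilbert space operators multiply under tensor products. The
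frequencies with support $u$ and lengths $(l_k)_{k\in u}$ therefore
contribute at most $\sigma_u^2\prod_{k\in u}2^{1-l_k}\alpha_{\min}^{-2}$ to
$\Theta$. Summing over $1\le|u|\le t$ and $\sum_kl_k>\lambda$ gives
$$\Theta\le C''(\lambda+1)^t2^{-\lambda}\sigma^2_{\le t}
\le\frac{C'}{2}\,\frac{\log(2N)^{2t}}N\,\sigma^2_{\le t},$$
with constants that depend only on $t$ and $\alpha_{\min}$. The theorem now
follows from~\eqref{eq:main}, \eqref{eq:split}, \eqref{eq:erri} and
$\sum_iw_i^2\le K^{-h}$.
\end{proof}

\end{document}
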